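\documentclass[11pt,reqno]{article}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\ve}{\varepsilon}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\Tr}{{\rm Tr}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{The number of pieces in best-possible bounds on\\
determinants of perturbed identity matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give lower bounds on the number of cases needed to state the
best-possible bounds on $\det(I-E)$, where $E$ is a real $n\times n$ matrix
with zero diagonal and $|e_{ij}|\le\ve$. For each $n$ these bounds are
piecewise polynomial in $\ve$. Brent, Osborn and Smith showed that the upper
one is the single polynomial
\[H_n(\ve)=(1+(n-1)\ve^2)^{n/2}\]
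when $n$ is the order of a skew-Hadamard matrix, for example when $n=2^t$.
They found two, four and three pieces for $n=3$, $5$ and $6$.
We show that there are more than $n/128$ pieces if $n=2^t-1$ or $n=2^t-2$,
and at least $\sqrt n/12$ pieces for every sufficiently large $n$ not
divisible by four. The best-possible lower bound has at least $\sqrt n/40$
pieces for every sufficiently large $n$.
We also show that, if $n\equiv2\pmod 4$, $n\ge6$ and $0<\ve\le n^{-3/4}$,
then $H_n(\ve)$ is attained if and only if there is a (possibly trivial)
symmetric design with $n/2$ points and order $(n-2-2/\ve)/4$.
The corresponding results of Turek and Cheon require $\ve<6/(n-6)$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Determinants of matrices close to the identity were estimated by
Ostrowski~\cite{Ostrowski} and, more recently, by Brent, Osborn and
Smith~\cite{BOS}. If the perturbation is allowed to be large, the subject
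includes the Hadamard maximal determinant problem, for which see the
surveys~\cite{BEHO,EKLO}.

Let $M_n^-(\ve)$ and $M_n^+(\ve)$ be the least and greatest values of
$\det(I-E)$ over all $E\in\R^{n\times n}$ with $e_{ii}=0$ and
$|e_{ij}|\le\ve$. We begin by recalling what is known about these functions.
By \cite[Corollary~3]{BOS},
\begin{equation}\label{eq:lower}
M_n^-(\ve)=(1-(n-1)\ve)(1+\ve)^{n-1}\quad\text{if }(n-1)\ve\le1,
\end{equation}
and by \cite[Theorem~3]{BOS},
\begin{equation}\label{eq:upper}
M_n^+(\ve)\le H_n(\ve):=(1+(n-1)\ve^2)^{n/2}\quad\text{for all }\ve>0.
\end{equation}
Equality holds in~\eqref{eq:upper} for every $\ve$ precisely when there is
a skew-Hadamard matrix of order $n$, see \cite[Theorem~4]{BOS}.

One would like to extend~\eqref{eq:lower} to all $\ve$, and to
replace~\eqref{eq:upper} by an exact formula in the remaining orders.
Both $M_n^-$ and $M_n^+$ are piecewise polynomial on $(0,\infty)$. We write
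$p^-(n)$ and $p^+(n)$ for the numbers of pieces. The examples and exhaustive
searches in \cite[\S4.1]{BOS} give
\[p^+(n)=1,\,2,\,1,\,4,\,3\quad\text{for}\quad n=2,\,3,\,4,\,5,\,6,\]
and it is suggested there that the behaviour is governed by $n\bmod4$.
This might lead one to hope for a short list of formulas in each residue
class, like the bounds of Barba~\cite{Barba}, Ehlich~\cite{Ehlich} and
Wojtas~\cite{Wojtas} at $\ve=1$. We show that no list of polynomials of
bounded length can suffice in any of the three nonzero classes. We know of
no earlier result showing that $p^+$ or $p^-$ is unbounded.

In \S\ref{sec:lower} we consider the lower bound.
Theorem~\ref{thm:lower} gives $p^-(n)\ge\sqrt n/40$ for all large $n$,
including skew-Hadamard orders.

In \S\ref{sec:upper} we consider the upper bound. Theorem~\ref{thm:sqrt}
gives $p^+(n)\ge\sqrt n/12$ for all large $n$ not divisible by four.
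Theorem~\ref{thm:linear} gives linear growth along certain sequences of
orders. In particular, if $N\ge4$ is a power of two, then
\begin{equation}\label{eq:contrast}
p^+(N)=1,\qquad p^+(N-1)\ge N/128,\qquad p^+(N-2)\ge N/128.
\end{equation}
All the pieces that we count meet the interval $2/n<\ve<5/n$, so they occur
within a constant factor of the limit of diagonal dominance.

The proofs do not identify the extremal matrices. We construct matrices with
nearly orthogonal rows for many values of $\ve$, and deduce that the extremal
matrices at these values also have nearly orthogonal rows. We then show that
one pattern of signs cannot have this property at two of the values.

In \S\ref{subsec:sharp} we take up the question, raised in \cite[\S4]{BOS},
of the individual values of $\ve$ at which~\eqref{eq:upper} is attained.
This concerns orthogonal matrices with constant diagonal, which were studied
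by Seberry and Lam~\cite{SL}. The closest earlier work is that of Turek and
Cheon~\cite{TC} on symmetric matrices with orthogonal rows, diagonal entries
$\pm x$ and off-diagonal entries $\pm1$. They describe these matrices in terms
of symmetric designs when $x\ge n/4-3/2$, and show that there are none with
$n/6-1<x<n/4-3/2$. Using Balla's projection method for equiangular
lines~\cite{Balla}, we extend this gap down to $x=n^{3/4}$.
Theorem~\ref{thm:sharp} then reduces the question to the existence of
symmetric designs when $n\ge3$, $4\nmid n$ and $\ve\le n^{-3/4}$.

\section{Notation and definitions}\label{sec:notation}

We write $I$ for an identity matrix, $J$ for a square matrix of ones and $e$
for a vector of ones, with a subscript for the order where necessary.
The Frobenius and spectral norms are $\|\cdot\|_F$ and $\|\cdot\|_2$.
A \emph{skew-Hadamard matrix} of order $h$ is a $\{\pm1\}$-matrix $I+C$
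with $C^T=-C$ and $C^2=-(h-1)I$.

Let $\cS_n$ be the set of $n\times n$ matrices with zero diagonal and
off-diagonal entries $\pm1$. A determinant is an affine function of each
entry, so $M_n^\pm(\ve)$ are the extreme values of $\det(I+\ve S)$ over
$S\in\cS_n$. It is convenient to put
\[x:=1/\ve,\qquad d:=x^2+n-1.\]
We call $T\in\cS_n$ a \emph{maximiser} or \emph{minimiser at $x$} if it
maximises or minimises $\det(xI+T)$ over $\cS_n$. On each piece of $M_n^+$,
endpoints included, some fixed $T$ is a maximiser. Hence $p^+(n)\ge|X|$
whenever $X\subset(0,\infty)$ and no matrix is a maximiser at two points
of~$X$. The same applies to $p^-(n)$ and minimisers.

For $S\in\cS_n$ define
\[G_S(x):=(xI+S)(xI+S)^T-dI,\qquad \nu_S(x):=\|G_S(x)\|_F.\]
The matrix $G_S(x)$ has zero diagonal, and its other entries are
\begin{equation}\label{eq:g}
g_{ij}(x)=x(s_{ij}+s_{ji})+\sum_{l\ne i,j}s_{il}s_{jl}.
\end{equation}
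By Hadamard's inequality $|\det(xI+S)|\le d^{n/2}$, with equality if and
only if $G_S(x)=0$.

A pair of distinct indices $i,j$ is \emph{symmetric} if $s_{ij}=s_{ji}$, and
\emph{skew} otherwise. \emph{Switching} means conjugation by a diagonal
$\{\pm1\}$-matrix. It preserves $\det(xI+S)$, $\nu_S(x)$ and the type of
each pair.

Let $\sigma_i$ be the product of the entries in row $i$ of $I+S$. The signs
$\sigma_i$ divide the indices into two \emph{classes}, one possibly empty.
Rows $i$ and $j$ of $I+S$ differ in an even number of places if and only if
$\sigma_i=\sigma_j$. This gives the congruence used in~\cite{Ehlich,Wojtas}:
for $i\ne j$,
\begin{equation}\label{eq:parity}
g_{ij}(1)\equiv
\begin{cases}n \pmod 4&\text{if }\sigma_i=\sigma_j,\\
n+2\pmod 4&\text{if }\sigma_i\ne\sigma_j.\end{cases}
\end{equation}

A \emph{symmetric design} with $v\ge2$ points is, for our purposes, a
$v\times v$ $\{0,1\}$-matrix $B$ with all row and column sums equal to $k$ and
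$BB^T=B^TB=(k-\lambda)I+\lambda J$. The \emph{order of the design} is
$k-\lambda$. We allow trivial designs such as $B=0$ and $B=I$.

\section{Lower bounds}\label{sec:lower}

In this section we show that $M_n^-$ has many pieces. We first prove a
comparison lemma, which is also used in \S\ref{sec:upper}. It rests on the
standard device of estimating a Gram determinant from the first two moments
of the eigenvalues.

\begin{lemma}\label{lem:compare}
Let $S,T\in\cS_n$ and $x>0$. If $\nu_S(x)<d$ and
$|\det(xI+T)|\ge|\det(xI+S)|$, then
\[\nu_T(x)\le\frac{\nu_S(x)}{1-\nu_S(x)/d}\,.\]
\end{lemma}
\begin{proof}
For $\tau>-1$ let
\[f(\tau):=\tau-\log(1+\tau)=\tau^2\int_0^1\frac{t\,{\rm d}t}{1+t\tau}\,.\]
The integral is a decreasing function of $\tau$. Put $u=\nu_S(x)/d<1$ and
$u'=\nu_T(x)/d$. The eigenvalues $\tau_i$ of $G_S(x)/d$ satisfy
$\sum\tau_i=0$ and $\sum\tau_i^2=u^2$. In particular $\tau_i\ge-u$, so
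$xI+S$ is nonsingular and
\begin{equation}\label{eq:deficit}
-\log\frac{\det(xI+S)^2}{d^n}=\sum_i f(\tau_i)\le f(-u).
\end{equation}
Thus $xI+T$ is also nonsingular, and the eigenvalues of $G_T(x)/d$ lie in
$(-1,u']$. The corresponding sum for $T$ is therefore at least $f(u')$.
It follows that
\[f(u')\le f(-u)=\sum_{k\ge2}\frac{u^k}{k}
\le\sum_{k\ge2}\Big(1-\frac1k\Big)u^k=f\Big(\frac{u}{1-u}\Big).\]
Since $f$ is strictly increasing on $[0,\infty)$, we have $u'\le u/(1-u)$.
\end{proof}

\begin{theorem}\label{thm:lower}
For all sufficiently large $n$ we have $p^-(n)\ge\sqrt n/40$.
\end{theorem}
\begin{proof}
Let $m$ be an integer with $n/2\le m\le n$, and put $x=m/2-1$. Let $Z$ be a
random skew-symmetric matrix whose leading $m\times m$ block is zero and whose
other entries above the diagonal are independent uniform signs. Define
$S\in\cS_n$ by
\[xI+S=A_0+Z,\qquad A_0:=\big((x+1)I_m-J_m\big)\oplus xI_{n-m}.\]
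If $i,j\le m$, then the non-random terms of~\eqref{eq:g} add up to
$-2x+m-2=0$. Otherwise the pair $i,j$ is skew, and every term of the sum
in~\eqref{eq:g} has a random factor. In both cases $g_{ij}(x)$ is a sum of at
most $n$ independent uniform signs. The same is true of $(ZZ^T)_{ij}$ for
$i\ne j$. Taking expectations, we see that $Z$ can be chosen with
\[\nu_S(x)^2+\sum_{i\ne j}(ZZ^T)_{ij}^2\le2n^3.\]
Then $\|Z\|_2^2\le n+\sqrt2\,n^{3/2}$, so $\|Z\|_2<x$ for large $n$.
The symmetric matrix $A_0$ has one eigenvalue $-(x+1)$, and its other
eigenvalues are $x$ or $x+1$. Hence $A_0+tZ$ is nonsingular for $0\le t\le1$,
and $\det(xI+S)<0$.

Let $T$ be any minimiser at $x$. Then $\det(xI+T)\le\det(xI+S)<0$.
Since $\nu_S(x)\le\sqrt2\,n^{3/2}=o(d)$, Lemma~\ref{lem:compare} gives
$\nu_T(x)\le2n^{3/2}$ for large $n$. Also, $T$ has a real eigenvalue less than
$-x$. If $u$ is a corresponding real unit eigenvector, then
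\[\|T+T^T\|_F\ge|u^T(T+T^T)u|>2x\ge n/2-2.\]

Suppose that $T$ is also a minimiser at $x'=m'/2-1$, where $m'$ is another
integer in $[n/2,n]$. Since $G_T(x)-G_T(x')=(x-x')(T+T^T)$, we get
\[|m-m'|=2|x-x'|\le\frac{8n^{3/2}}{n/2-2}<18\sqrt n\]
for large $n$. There are at least $\sqrt n/40$ integers in $[n/2,n]$ at mutual
distances at least $18\sqrt n$. No matrix is a minimiser at two of the
corresponding points, and the result follows.
\end{proof}

\section{Upper bounds}\label{sec:upper}

The proof of Theorem~\ref{thm:lower} used the sign of the determinant to show
that $T+T^T$ is large. There is no such argument for maximisers. A
skew-symmetric $T$ has $G_T(x)$ independent of $x$, and in a skew-Hadamard
order one such $T$ is a maximiser everywhere. In this section we use the
congruence~\eqref{eq:parity} instead. Define
\[\beta_n:=\begin{cases}n(n-1)&\text{if $n$ is odd},\\
2n(n-2)&\text{if }n\equiv2\pmod4.\end{cases}\]

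\begin{lemma}\label{lem:two}
If $4\nmid n$, $T\in\cS_n$ and $|x-x'|\ge2$, then
$\nu_T(x)^2+\nu_T(x')^2\ge2\beta_n$.
\end{lemma}
\begin{proof}
By~\eqref{eq:g}, a skew pair has $g_{ij}(x)=g_{ij}(x')=g_{ij}(1)$, and a
symmetric pair has $|g_{ij}(x)-g_{ij}(x')|\ge4$. In either case
\[g_{ij}(x)^2+g_{ij}(x')^2\ge2\min\big(g_{ij}(1)^2,\,4\big).\]
Now apply~\eqref{eq:parity}. If $n$ is odd, the right side is at least $2$ for
all $n(n-1)$ ordered pairs. If $n\equiv2\pmod4$, it equals $8$ for each ordered
pair within a class, and there are at least $n^2/2-n$ such pairs.
\end{proof}

\begin{corollary}\label{cor:criterion}
Let $n\ge3$ and $4\nmid n$. Let $X$ be a set of positive numbers at mutual
distances at least $2$. Suppose that for each $x\in X$ there is an
$S\in\cS_n$ such that
\begin{equation}\label{eq:good}
\det(xI+S)>0\quad\text{and}\quad
\nu_S(x)^2\le\beta_n-2\beta_n^{3/2}/d.
\end{equation}
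Then $p^+(n)\ge|X|$.
\end{corollary}
\begin{proof}
Fix $x\in X$ and put $a=\sqrt{\beta_n}/d$. Since $1-2a<(1+a)^{-2}$,
condition~\eqref{eq:good} gives $\nu_S(x)<\sqrt{\beta_n}/(1+a)$. Hence
$1-\nu_S(x)/d>1/(1+a)$. By Lemma~\ref{lem:compare}, every maximiser $T$ at $x$
has $\nu_T(x)^2<\beta_n$. By Lemma~\ref{lem:two}, no $T$ satisfies this
inequality at two points of $X$.
\end{proof}

\begin{remark}
Lemma~\ref{lem:two} gives $\nu_T(x)^2\ge\beta_n$ for skew-symmetric $T$, so no
maximiser at a point of $X$ is skew-symmetric. Thus extremal results for
skew-symmetric sign matrices, such as those in~\cite{BBLZ,GS}, do not determine
$M_n^+$ at these points.
\end{remark}

\subsection{Orders not divisible by four}\label{subsec:all}

Let $B$ be a $v\times v$ $\{0,1\}$-matrix with all row and column sums equal
to~$k$, and with $BB^T=B^TB$. Put $Q=J-2B$ and
\[S(B):=\begin{pmatrix}I-J&Q\\-Q^T&I-J\end{pmatrix}\in\cS_{2v}.\]
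When $B$ is a symmetric design this is, up to the signs of the last $v$ rows,
a construction of Turek and Cheon \cite[Proposition~5.1]{TC}.

\begin{lemma}\label{lem:block}
For $B$ as above and $x>0$, we have $\det(xI+S(B))\ge0$ and
\[G_{S(B)}(x)=I_2\otimes\big[(2v-2-4k-2x)(J-I)+4(BB^T-kI)\big].\]
\end{lemma}
\begin{proof}
Let $A=xI+S(B)$ and $D=(x+1)I-J$. The matrices $D$, $Q$ and $Q^T$ commute.
Hence $\det(A)=\det(D^2+QQ^T)\ge0$ and $AA^T=I_2\otimes(D^2+QQ^T)$.
The formula follows from $D^2=(x+1)^2I+(v-2x-2)J$ and $QQ^T=(v-4k)J+4BB^T$.
\end{proof}

\begin{theorem}\label{thm:sqrt}
For all sufficiently large $n$ with $4\nmid n$ we have $p^+(n)\ge\sqrt n/12$.
\end{theorem}
\begin{proof}
Let $v=\lceil n/2\rceil$. A \emph{Sidon set} is a set in which the differences
of ordered pairs of distinct elements are all distinct. Erd\H os and
Tur\'an~\cite{ET} showed that $\{1,\dots,m\}$ contains a Sidon set of size at
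least $(1/\sqrt2-o(1))\sqrt m$. For $m=\lfloor v/2\rfloor$ the differences
remain distinct modulo $v$. Thus, for large $n$, the group $\Z/v\Z$ contains a
Sidon set of each size $k$ with $0\le k\le\sqrt v/8$.

Let $B$ be the circulant incidence matrix of such a set. Then
$\Gamma:=BB^T-kI$ is a $\{0,1\}$-matrix with $k(k-1)$ ones in each row. Put
$x=n/2-1-2k$ and $A=xI+S(B)$. By Lemma~\ref{lem:block},
\[G_{S(B)}(x)=I_2\otimes\big[(2v-n)(J-I)+4\Gamma\big].\]
This matrix has Frobenius norm $O(n)$. Hence, with $d'=x^2+2v-1$,
\begin{equation}\label{eq:near}
\|AA^T/d'-I\|_2=O(1/n).
\end{equation}
In particular $A$ is nonsingular for large $n$, and so $\det(A)>0$.

If $n=2v$, take $S=S(B)$. Then $\nu_S(x)^2=32vk(k-1)\le v^2/2$.

If $n=2v-1$, obtain $S$ by deleting the last row and column of $S(B)$.
From $A^{-1}=A^T(AA^T)^{-1}$ and~\eqref{eq:near}, the last diagonal entry of
$A^{-1}$ is $(x+O(1))/d'$, which is positive for large $n$. So $\det(xI+S)>0$
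by Cramer's rule. Let $u$ be the deleted column without its last entry.
Deletion subtracts $u_iu_j$ from $g_{ij}(x)$, so the $2v(v-1)$ entries of
$G_S(x)$ in the off-diagonal blocks are $\pm1$. Within a diagonal block the
off-diagonal entries are $(1-u_iu_j)+4\gamma_{ij}$. Now $u$ is constant on the
second block and has $k$ negative entries in the first. Using
$(a+b)^2\le2a^2+2b^2$, we get
\[\nu_S(x)^2\le2v(v-1)+16k(v-k)+64vk(k-1)\le2v^2+64vk^2\le3v^2.\]

In both cases $\nu_S(x)^2\le(3/4+o(1))\beta_n$ and $2\beta_n^{3/2}/d=O(n)$,
uniformly in~$k$. Thus~\eqref{eq:good} holds for large $n$. There are more than
$\sqrt v/8>\sqrt n/12$ values of $k$, and Corollary~\ref{cor:criterion}
completes the proof.
\end{proof}

\subsection{A linear number of pieces}\label{subsec:linear}

The matrices in \S\ref{subsec:all} have $\nu_S(x)^2$ below $\beta_n$ by an
amount of order $n^2$. When $x$ is proportional to $n$,
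Corollary~\ref{cor:criterion} only asks for a saving of order $n$. We can
therefore confine the symmetric pairs to diagonal blocks of bounded size, and
this leaves much more freedom in the choice of $x$.

The next lemma is the usual doubling construction for orthogonal designs,
see~\cite{GeSe}. Substituting commuting matrices into an orthogonal design, as
we do in~\eqref{eq:Shat}, is also a standard technique.

\begin{lemma}\label{lem:OD}
Let $h\ge2$ be the order of a skew-Hadamard matrix, let $L=2^th$ with $t\ge0$,
and let $w$ be an integer with $0\le w<2^t$. There are skew-symmetric
$\{0,\pm1\}$-matrices $V$ and $W$ of order $L$, whose supports partition the
off-diagonal positions, such that
\[VW=-WV,\qquad V^2=-wI,\qquad W^2=-(L-1-w)I.\]
\end{lemma}
\begin{proof}
Let $I+C$ be the skew-Hadamard matrix, and put
\[Y=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad
K=\begin{pmatrix}1&1\\1&-1\end{pmatrix},\]
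\[W_i=I_h\otimes I_2^{\otimes(t-1-i)}\otimes Y\otimes K^{\otimes i}
\quad(0\le i<t),\qquad W_t=C\otimes K^{\otimes t}.\]
These matrices are skew-symmetric. Each off-diagonal position is in the support
of exactly one of them, determined by the first tensor coordinate in which the
row and column indices differ. They anticommute in pairs because $YK=-KY$.
Also $W_i^2=-2^iI$ for $i<t$, and $W_t^2=-2^t(h-1)I$. Let $V$ be the sum of
those $W_i$ for which $2^i$ occurs in the binary expansion of $w$, and let $W$
be the sum of the others.
\end{proof}

\begin{theorem}\label{thm:linear}
Let $h\ge8$ be the order of a skew-Hadamard matrix, let $t\ge0$ be an integer,
and put $N=2^{t+4}h$. Then
\[p^+(N-1)\ge2^t\quad\text{and}\quad p^+(N-2)\ge2^t.\]
\end{theorem}
\begin{proof}
Let $r\in\{1,2\}$, $n=N-r$ and $L=N/16$. We verify~\eqref{eq:good} at the points
\[x=n/2-1-8w,\qquad w=0,1,\dots,2^t-1.\]
Since $h\ge8$, we have $w\le N/128-1$ and hence $x>7N/16$.

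Let $R=(J_4-2I_4)\otimes(J_4-2I_4)$. This is a symmetric $\{\pm1\}$-matrix with
$R^2=16I$ and $RJ=JR=4J$. With $V$ and $W$ as in Lemma~\ref{lem:OD}, define
\begin{equation}\label{eq:Shat}
\widehat S:=I_L\otimes(I_{16}-J_{16})+W\otimes J_{16}+V\otimes R\in\cS_N.
\end{equation}
Let $A=xI+\widehat S$ and $D=(x+1)I_{16}-J_{16}$. The symmetric part of $A$ is
$I_L\otimes D$, which commutes with the skew-symmetric part. Therefore
\[AA^T=A^TA=I_L\otimes\big[D^2+16(L-1-w)J+16wI\big].\]
When $D^2$ is expanded, the coefficient of $J$ in the brackets is
$N-16w-2x-2=r$. Thus, writing $i\sim j$ when $i$ and $j$ are distinct indices in
the same block of~$16$, two distinct rows (or columns) of $A$ have inner product
$r$ if $i\sim j$, and $0$ otherwise.

Obtain $S\in\cS_n$ by deleting $r$ indices from $\widehat S$. If $r=2$, take
them from blocks $b,b'$ for which the $(b,b')$ entry of $W$ is nonzero. Since
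$x>15$, the matrix $D$ is positive definite. So the symmetric part of $xI+S$ is
positive definite, and $\det(xI+S)>0$.

Let $u^{(1)},\dots,u^{(r)}\in\{\pm1\}^n$ be the deleted columns, restricted to
the remaining indices, and put $c_{ij}=\sum_a u_i^{(a)}u_j^{(a)}$. From now on
$i$ and $j$ range over the remaining indices. The off-diagonal entries of
$G_S(x)$ are $r-c_{ij}$ if $i\sim j$, and $-c_{ij}$ otherwise. The number of
ordered pairs $i\sim j$ is $P=15N-30r$. Hence
\begin{equation}\label{eq:expand}
\nu_S(x)^2=\sum_{i\ne j}c_{ij}^2-2r\sum_{i\sim j}c_{ij}+r^2P.
\end{equation}

The first sum in~\eqref{eq:expand} equals $\beta_n$. This is clear if $r=1$.
If $r=2$, the two deleted columns of $A$ are orthogonal. The two deleted rows
together contribute $0$ to their inner product, because the deleted indices form
a skew pair. So $u^{(1)}$ and $u^{(2)}$ are orthogonal, and the sum is
$2n(n-1)-2n=\beta_n$.

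For the second sum, fix $u=u^{(a)}$. Each column of $V$ has $w$ nonzero entries,
so there are $w$ blocks on which $\pm u$ is a column of $R$. None of these blocks
has lost an index, and each contributes $4^2-16=0$ to $\sum_{i\sim j}u_iu_j$.
On every other block $u$ is constant. A complete block contains $240$ ordered
pairs, so $\sum_{i\sim j}u_iu_j=P-240w$.

Substituting in~\eqref{eq:expand} gives
\[\beta_n-\nu_S(x)^2=r^2(P-480w)
\ge r^2\Big(15N-60-\frac{15N}{4}+480\Big)>11r^2N.\]
On the other hand, $\beta_n<rN^2$ and $d>(7N/16)^2$, so
\[2\beta_n^{3/2}/d<\frac{512}{49}\,r^{3/2}N<11r^2N.\]
This proves~\eqref{eq:good}, and the theorem follows from
Corollary~\ref{cor:criterion}.
\end{proof}

\begin{corollary}\label{cor:power}
If $N\ge4$ is a power of two, then~\eqref{eq:contrast} holds.
\end{corollary}
\begin{proof}
Every power of two is the order of a skew-Hadamard matrix (take $I+W$ in
Lemma~\ref{lem:OD}, with $h=2$ and $w=0$). So $p^+(N)=1$ by
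\cite[Theorem~4]{BOS}. The inequalities are trivial if $N<128$, and otherwise
they are the case $h=8$ of Theorem~\ref{thm:linear}.
\end{proof}

\begin{remark}
For example, one polynomial gives the best-possible upper bound in order
$2^{20}$, but at least $8192$ are needed in each of the two preceding orders.
This is a statement about the exact bound. Numerically, \eqref{eq:upper} leaves
little room for improvement at the points used in
Theorems~\ref{thm:sqrt}--\ref{thm:linear}. There $\nu_S(x)/d=O(1/n)$,
so~\eqref{eq:deficit} gives $M_n^+(\ve)\ge(1-O(n^{-2}))H_n(\ve)$.
\end{remark}

\begin{remark}
We have not optimised the constants, and we have no matching upper bounds on
$p^\pm(n)$. We do not know whether $p^+(n)$ grows linearly along some sequence
of orders $n\equiv1\pmod4$.
\end{remark}

\subsection{A condition for sharpness at a given $\ve$}\label{subsec:sharp}

We now ask when $M_n^+(\ve)=H_n(\ve)$. The same argument deals with the equation
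$M_n^-(\ve)=-H_n(\ve)$. The main step is the following lemma.
Inequality~\eqref{eq:bessel} in its proof is a form of Balla's projection
inequality~\cite{Balla}.

\begin{lemma}\label{lem:gap}
Let $n\ge3$ and $S\in\cS_n$. Suppose that $G_S(x)=0$ and that $S$ has a
symmetric principal submatrix $S_0$ of order $p\ge n/2$. If $x\ge n^{3/4}$, then
$x>n/6$.
\end{lemma}
\begin{proof}
Since $(xI+S)/\sqrt d$ is orthogonal, $\|xI+S_0\|_2\le\sqrt d$. Put
$a=\sqrt d-x$. Then $F:=aI-S_0$ is positive semidefinite, and its largest
eigenvalue $\tau$ is at most $2\sqrt d$. A principal $2\times2$ minor of $F$
shows that $a\ge1$. Also
\[a=\frac{n-1}{\sqrt d+x}<\frac{n^{1/4}}2,\qquad
\tau\ge\frac{\Tr(F^2)}{\Tr(F)}=\frac{a^2+p-1}{a}\ge\frac pa\,.\]

Let $y_1,\dots,y_p$ be vectors with Gram matrix $F$. If $\sum c_i=0$, then
\[\Big\|\sum_i c_iy_iy_i^T\Big\|_F^2=\sum_{i,j}c_ic_jf_{ij}^2
=(a^2-1)\sum_i c_i^2.\]
Given a symmetric matrix $X$, put $\xi_i=y_i^TXy_i$ and
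$c_i=\xi_i-p^{-1}\sum_l\xi_l$. Then
$\sum c_i^2=\Tr\big(X\sum c_iy_iy_i^T\big)$, so the Cauchy--Schwarz inequality
gives
\begin{equation}\label{eq:bessel}
\sum_i\xi_i^2-\frac1p\Big(\sum_i\xi_i\Big)^2\le(a^2-1)\|X\|_F^2.
\end{equation}

Let $z$ be a unit eigenvector of $F$ for $\tau$, and put $y=\sum z_iy_i$. Then
$y^Ty=\tau$ and $y^Ty_i=\tau z_i$. For $X=\frac12(yy_j^T+y_jy^T)$ we have
\[\xi_i=\tau z_if_{ij},\qquad\sum_i\xi_i=\tau^2z_j,\qquad
\|X\|_F^2=\tfrac12(a\tau+\tau^2z_j^2).\]
Summing~\eqref{eq:bessel} over $j$ yields
\[\tau^2(a^2+p-1)-\tau^4/p\le\tfrac12(a^2-1)(pa\tau+\tau^2),\]
and hence $p\tau^2-\tau^4/p\le\frac12a^3p\tau$. Dividing by $p\tau^2$, we obtain
\[1-\frac{\tau^2}{p^2}\le\frac{a^3}{2\tau}\le\frac{a^4}{2p}<\frac1{16}\,.\]
Thus $d\ge\tau^2/4>15n^2/256>n^2/18$. Since $x\ge n^{3/4}$ implies $d<2x^2$, we
conclude that $x>n/6$.
\end{proof}

\begin{remark}
Lemma~\ref{lem:gap} applies to the real matrices of Turek and Cheon~\cite{TC} in
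every order $n\ge3$, after negating the rows with diagonal entry $-x$. Together
with their theorem, it shows that there are no such matrices with
$n^{3/4}\le x<n/4-3/2$.
\end{remark}

In the following proof, the use of~\eqref{eq:parity} is modelled on the argument
for conference matrices in~\cite{DGS}. The odd symmetric case and the analysis
for $x>n/6$ are essentially in~\cite{TC}; we include them for completeness.

\begin{theorem}\label{thm:sharp}
Let $n\ge3$, $4\nmid n$ and $\ve>0$. If $n$ is even, assume also that
$\ve\le n^{-3/4}$. Then:
\begin{enumerate}
\item[\rm(a)] $M_n^+(\ve)=H_n(\ve)$ if and only if $n$ is even and there is a
symmetric design with $n/2$ points and order $(n-2-2/\ve)/4$;
\item[\rm(b)] $M_n^-(\ve)=-H_n(\ve)$ if and only if $\ve=2/(n-2)$.
\end{enumerate}
\end{theorem}
\begin{proof}
The matrix $S=I-J$ has $g_{ij}(x)=n-2-2x$. So $G_S(x)=0$ exactly when $x=n/2-1$,
and then $\det(xI+S)<0$. By Lemma~\ref{lem:block}, a matrix $S=S(B)$ has
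$G_S(x)=0$ exactly when $B$ is a symmetric design of order $(n-2-2x)/4$, and then
$\det(xI+S)>0$. It therefore suffices to show that, if $G_S(x)=0$, then $S$ can
be brought to one of these two forms by switching and reordering the indices.
By~\eqref{eq:g}, the hypothesis $G_S(x)=0$ says that
\begin{equation}\label{eq:zero}
g_{ij}(1)=(1-x)(s_{ij}+s_{ji})\qquad(i\ne j).
\end{equation}

First suppose that $n$ is odd. By~\eqref{eq:parity},
$g_{ij}(1)\equiv n\sigma_i\sigma_j\pmod4$. So~\eqref{eq:zero} shows that every
pair is symmetric, that $2(1-x)$ is an odd integer, and that
$\sigma_i\sigma_js_{ij}$ does not depend on $i,j$. Thus $S$ switches to
$\pm(I-J)$. The matrix $J-I$ is excluded because it has $g_{ij}(x)=n-2+2x>0$.

Now suppose that $n\equiv2\pmod4$. By~\eqref{eq:parity} and~\eqref{eq:zero},
every pair within a class is symmetric. Such pairs exist, so $x$ is an even
integer. The same two equations now show that every pair meeting both classes is
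skew. Applying Lemma~\ref{lem:gap} to the larger class gives $x>n/6$.

Suppose that $s_{ij}s_{jl}s_{li}=1$ for three indices in one class. After
switching, these three entries equal $1$. The sum of rows $i,j,l$ of $xI+S$ has
squared length $3d$. Three of its entries equal $x+2$ and the others are odd, so
\[3(x^2+n-1)\ge3(x+2)^2+n-3.\]
This gives $x\le n/6-1$, a contradiction. Hence all such products equal $-1$.
Switch within each class so that one index has entry $-1$ against all the other
indices of its class. Then both diagonal blocks of $S$ become $I-J$.

If one class is empty, then $S=I-J$. Otherwise let the class sizes be $p,q\ge1$,
and write $D_m=(x+1)I_m-J_m$, so that
\[xI+S=\begin{pmatrix}D_p&Q\\-Q^T&D_q\end{pmatrix}.\]
Orthogonality of the rows gives
\[J_pQ=QJ_q,\qquad D_p^2+QQ^T=dI,\qquad D_q^2+Q^TQ=dI.\]
By the first equation, all row and column sums of $Q$ have a common value
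$\kappa$, so $p\kappa=q\kappa$. Applying the other two equations to $e$ gives
\[(x+1-p)^2+\kappa^2=d=(x+1-q)^2+\kappa^2.\]
If $p\ne q$, then $\kappa=0$ and $x+1=n/2$. But then $d=n^2/4>(n/2-q)^2$, a
contradiction. So $p=q$ and $QQ^T=Q^TQ$. Thus $S=S(B)$ with $B=(J-Q)/2$, as
required.
\end{proof}

\begin{remark}
The ``if'' parts of Theorem~\ref{thm:sharp} need no restriction on $\ve$. For
instance, $n=6$ and $B=0$ give $M_6^+(1/2)=H_6(1/2)=729/64$. This agrees with the
second of the three polynomials for order $6$ in \cite[\S4.1]{BOS}.

The exponent $3/4$ in the theorem cannot be replaced by any number less than
$2/3$. For each prime power $q\equiv1\pmod4$, Taylor's unitary
two-graph~\cite{Taylor} gives a symmetric $S\in\cS_n$, where
$n=q^3+1\equiv2\pmod4$, with eigenvalues $q$ and $-q^2$. The latter has odd
multiplicity $q^2-q+1$. At $x=q(q-1)/2$ we have $G_S(x)=0$ and $\det(xI+S)<0$, so
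the conclusion of part~(b) fails at $\ve\sim2n^{-2/3}$. We do not know the best
exponent in either part.
\end{remark}

\begin{thebibliography}{99}

\bibitem{Balla} I.~Balla, Equiangular lines via matrix projection,
arXiv:2110.15842.

\bibitem{Barba} G.~Barba, Intorno al teorema di Hadamard sui determinanti a
valore massimo, \emph{Giorn.\ Mat.\ Battaglini} \textbf{71} (1933), 70--86.

\bibitem{BBLZ} W.~Belkouche, A.~Boussa\"{\i}ri, S.~Lakhlifi and M.~Zaidi,
Matricial characterization of tournaments with maximum number of diamonds,
arXiv:1906.04672.

\bibitem{BOS} R.~P.~Brent, J.~H.~Osborn and W.~D.~Smith, Bounds on determinants
of perturbed diagonal matrices, arXiv:1401.7084.

\bibitem{BEHO} P.~Browne, R.~Egan, F.~Hegarty and P.~\'O~Cath\'ain, A survey of
the Hadamard maximal determinant problem, \emph{Electron.\ J.\ Combin.}
\textbf{28} (2021), \#P4.41.

\bibitem{DGS} P.~Delsarte, J.-M.~Goethals and J.~J.~Seidel, Orthogonal matrices
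with zero diagonal~II, \emph{Canad.\ J.\ Math.} \textbf{23} (1971), 816--832.

\bibitem{EKLO} R.~Egan, I.~Kotsireas, S.~London and P.~\'O~Cath\'ain, Recent
progress in the construction of Hadamard matrices, arXiv:2610.27175.

\bibitem{Ehlich} H.~Ehlich, Determinantenabsch\"atzungen f\"ur bin\"are Matrizen,
\emph{Math.\ Z.} \textbf{83} (1964), 123--132.

\bibitem{ET} P.~Erd\H os and P.~Tur\'an, On a problem of Sidon in additive number
theory, and on some related problems, \emph{J.\ London Math.\ Soc.} \textbf{16}
(1941), 212--215.

\bibitem{GeSe} A.~V.~Geramita and J.~Seberry, \emph{Orthogonal Designs: Quadratic
Forms and Hadamard Matrices}, Marcel Dekker, New York, 1979.

\bibitem{GS} G.~Greaves and S.~Suda, Symmetric and skew-symmetric
$\{0,\pm1\}$-matrices with large determinants, \emph{J.\ Combin.\ Des.}
\textbf{25} (2017), 507--522.

\bibitem{Ostrowski} A.~M.~Ostrowski, Sur l'approximation du d\'eterminant de
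Fredholm par les d\'eterminants des syst\`emes d'\'equations lin\'eaires,
\emph{Ark.\ Mat.\ Astr.\ Fys.} \textbf{26A} (1938), 1--15.

\bibitem{SL} J.~Seberry and C.~W.~H.~Lam, On orthogonal matrices with constant
diagonal, \emph{Linear Algebra Appl.} \textbf{46} (1982), 117--129.

\bibitem{Taylor} D.~E.~Taylor, Regular 2-graphs, \emph{Proc.\ London Math.\ Soc.}
(3) \textbf{35} (1977), 257--274.

\bibitem{TC} O.~Turek and T.~Cheon, Hermitian unitary matrices with modular
permutation symmetry, \emph{Linear Algebra Appl.} \textbf{469} (2015), 569--593.
Also arXiv:1104.0408.

\bibitem{Wojtas} M.~Wojtas, On Hadamard's inequality for the determinants of order
non-divisible by~4, \emph{Colloq.\ Math.} \textbf{12} (1964), 73--83.

\end{thebibliography}
\end{document}
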